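\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\MSR}{MSR$_{NC}$}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\den}[1]{[\![#1]\!]}
\newcommand{\dom}{\trianglelefteq}
\newcommand{\emb}{\hookrightarrow}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\tree}{\mathrm{tree}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\TREE}{\mathrm{TREE}}
\newcommand{\id}[1]{\mathit{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Constraint-based Verification Beyond Monadic Predicates:\\
Multiset Rewriting with Monotone Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety of multiset rewriting with order constraints is decidable for monadic
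predicates and undecidable for binary ones. We refine this boundary by declaring
whether each argument of a predicate is used exactly, monotonically or
antitonically, and which inequalities hold among the arguments of an atom.

Among the classes that are defined by such declarations and contain the monadic
fragment, there are exactly two maximal decidable ones, and they are mirror images.
In the first, an atom has any number of monotone arguments, called bounds, and at
most one other argument, which no bound may exceed. Symbolic backward reachability,
with constraints split into order types, terminates on this class. This gives a
decision procedure for multithreaded programs in which each thread holds one name
or timestamp together with any number of such bounds.

For every fixed $r\geq 2$, we prove that safety with at most $r$ bounds per atom is
complete, under elementary reductions, for a class defined by descending sequences
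in an ordinal notation system. Already for $r=2$ this class contains every problem
decidable in time $\TREE(n)$, where $\TREE$ is Friedman's function.
\end{abstract}

\section{Introduction}
Delzanno \cite{Del06} models multithreaded programs with fresh names, name mobility
and thread creation in a Thread Definition Language (TDL). He verifies them through
a translation into \MSR, a language of multiset rewriting rules guarded by equality
and order constraints over the rationals. A thread becomes an atom whose arguments
are its local variables. Safety is undecidable in general. If every thread has at
most one variable, the predicates are \emph{monadic} and symbolic backward
reachability is a decision procedure.

\paragraph{The Problem}
One variable is a severe restriction. A thread cannot hold both an identifier and a
deadline, and a transaction cannot hold both its timestamp and its snapshot. Yet two
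unrestricted variables suffice to build linked lists, and hence counter machines.

Deadlines and snapshots are not used like the links of a list. One asks whether a
value lies below them, and raising them only enables more behavior. Such variables
can be expressed in \MSR, because the order that \cite{Del06} uses to generate fresh
names is also available in guards. We ask which combinations of exact and monotone
arguments keep safety decidable, and at what cost.

\paragraph{Well-quasi-orders and Symbolic Search}
Backward reachability terminates when steps are compatible with a well-quasi-order on
configurations \cite{ACJT96,FS01}. A monadic configuration, read in increasing order
of values, is a word, and Higman's lemma applies. The resulting problem is essentially
coverability for ordered data nets \cite{LNORW08,ADV11}, which is complete for the
fast-growing class $\mathbf{F}_{\omega^{\omega^\omega}}$ \cite{HSS12,Sch16}. The
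established way to admit several names per thread is to bound the length of chains of
threads linked by shared names \cite{Mey08,WZH10}. We impose no such bound.

\paragraph{Our Contribution}
We give each predicate a \emph{profile}, which assigns one of the modes $+$, $-$, $=$
to each argument and lists inequalities between the arguments. Rules and bad patterns
must respect the profiles. A profile is \emph{capped} if all arguments have mode $+$,
except possibly one, which is declared to be the greatest. The mirror image of a
capped profile is \emph{floored}. We prove the following.
\begin{enumerate}
\item For a set of profiles that includes those of the monadic fragment, safety is
decidable if and only if all the profiles are capped or all are floored
(Corollary~\ref{cor:dichotomy}).
\item In the decidable cases the backward procedure of \cite{Del06} terminates,
provided that constraints are split into order types (Theorem~\ref{thm:sbr}). The
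procedure need not know the modes. As a consequence, safety is decidable for an
extension of monadic TDL with any number of monotone variables per thread
(Corollary~\ref{cor:tdl}).
\item For each fixed $r\geq2$, safety for capped profiles with at most $r$ arguments
of mode $+$ is complete for a class $\mathbf{L}_r$ defined in
Section~\ref{sec:prelim}. With ternary predicates it is already hard for time
$\TREE(n)$ (Corollary~\ref{cor:complete}). Reductions are elementary.
\end{enumerate}
The last result measures how far the new class lies from the monadic one. The function
$\TREE$ \cite{Fri06} comes from a finite form of Kruskal's theorem, and such functions
grow far beyond level $\varepsilon_0$ of the fast-growing hierarchy (see \cite{Gal91}).

Two ideas carry the proofs. For decidability, we unfold a configuration into a tree in
which each bound is replaced by the whole part of the configuration below it. A tree
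embedding may treat the copies of one value differently, but choosing the leftmost
possible image of every value makes it consistent. For hardness, we pair a weak
computation of a large budget with a test that accepts only numbers at least as large
as every possible budget. The two need not be inverse to each other.

\paragraph{Plan of the Paper}
Section~\ref{sec:modes} defines profiles and settles the undecidable cases.
Section~\ref{sec:trees} translates capped configurations into trees.
Section~\ref{sec:verification} gives the decision procedure and applies it to TDL.
Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:conclusions}
discusses related work. The appendix bounds the length of bad sequences of trees.

\section{\MSR\ with Modes}\label{sec:modes}
\paragraph{Terminology}
A \emph{constraint} is a Boolean combination of formulas $x<y$ and $x=y$ over $\Rat$.
A \emph{rule} $H\longrightarrow B:\varphi$ consists of two finite multisets of atoms
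over variables and a constraint. Its \emph{instances} are obtained by substituting
solutions of $\varphi$. We write $|$ or $+$ for multiset union. A
\emph{configuration} is a finite multiset of ground atoms, and a step replaces the
left side of an instance by its right side. This is the language of \cite{Del06} up to
two conventions: a disjunction abbreviates several rules, and numerical constants are
kept in monadic atoms created by the first step.

A \emph{constrained configuration} $H:\varphi$ denotes the set $\den{H:\varphi}$ of
configurations that include one of its instances. For a set $S$ of constrained
configurations, $\den{S}$ is the union of their denotations. A \emph{specification}
consists of a finite set of rules and a finite set $S$ of constrained configurations,
the \emph{bad patterns}. It is \emph{safe} if no run from the nullary atom $\id{init}$
reaches $\den{S}$.

\begin{definition}
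A \emph{profile} of arity $k$ consists of a mode $+$, $-$ or $=$ for each position
$1,\ldots,k$, and a partial order $\preceq$ on the positions. Let $p$ be a predicate
with this profile. A ground atom $p(\bar a)$ is \emph{well-formed} if $i\preceq j$
implies $a_i\leq a_j$. For well-formed atoms, $p(\bar b)$ \emph{dominates}
$p(\bar a)$, written $p(\bar a)\dom p(\bar b)$, if $a_i\leq b_i$ at positions of mode
$+$, $a_i\geq b_i$ at positions of mode $-$, and $a_i=b_i$ at positions of mode $=$.
For configurations, $M\dom N$ means that some injection sends each atom of $M$ to a
dominating atom of $N$.
\end{definition}

\begin{definition}\label{def:moded}
A specification with a profile for each predicate is \emph{well-moded} if the
following conditions hold. Here $H'$ is any multiset obtained from $H$ by replacing
each atom with a dominating one.
\begin{enumerate}
\item[(i)] Instances of rules and of bad patterns contain only well-formed atoms.
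\item[(ii)] If $H\longrightarrow B$ is an instance of a rule, then some rule has an
instance $H'\longrightarrow B'$ with $B\dom B'$.
\item[(iii)] If $H$ is an instance of a bad pattern, then $H'\in\den{S}$.
\end{enumerate}
\end{definition}
These conditions form a first-order sentence about $(\Rat,<)$, so they can be checked
automatically. Every specification is well-moded if all modes are $=$ and all the
partial orders are trivial.

\begin{definition}
A profile is \emph{capped} if at most one position has a mode other than $+$ and this
position, if present, is the greatest element of $\preceq$. We call it the \emph{key}.
The positions of mode $+$ are the \emph{bounds}, and their number is the \emph{rank}.
A profile is \emph{floored} if at most one position has a mode other than $-$ and this
position, if present, is the least element of $\preceq$.
\end{definition}
A \emph{capped specification of rank $r$} is a well-moded specification whose profiles
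are capped and have rank at most $r$. We write $p(y_1,\ldots,y_r;x)$ for an atom with
key $x$. Monadic specifications are the case $r=0$. The map $x\mapsto-x$ exchanges
capped and floored specifications.

\begin{example}
Let $\id{job}(s_1,s_2;t)$ be a thread with timestamp $t$ that may read the versions of
table $i$ up to its snapshot $s_i\leq t$. In the following rules $i\in\{1,2\}$, and
well-formedness of all atoms is part of each constraint.
\[
\begin{array}{l}
\id{clock}(u)\longrightarrow\id{clock}(t)\mid\id{job}(u,u;t)\ :\ t>u\\[2pt]
\id{job}(s_1,s_2;t)\mid\id{ver}_i(v)\longrightarrow
 \id{job}(s_1,s_2;t)\mid\id{ver}_i(v)\mid\id{read}_i(v)\ :\ v\leq s_i\\[2pt]
\id{job}(s_1,s_2;t)\longrightarrow\id{ver}_i(t)\\[2pt]
\id{job}(s_1,s_2;t)\mid\id{job}(s_1',s_2';t')\longrightarrow
 \id{job}(\min(s_1,s_1'),\max(s_2,s_2');t')\ :\ t<t'
\end{array}
\]
The rules start a job, read a version, commit, and merge two jobs. They are well-moded
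for capped profiles of rank at most two. The first rule alone creates arbitrarily long
chains of atoms linked by shared values.
\end{example}

\subsection{Controllers}
We describe specifications by nondeterministic programs called \emph{controllers}. A
controller has finitely many control states, finitely many registers with rational
values, and a multiset of atoms as its store. It can choose new register values subject
to a constraint on the old and new values. If $\bar x$ are registers and $p(\bar x)$
is well-formed, it can also
\begin{itemize}
\item \emph{put} $p(\bar x)$, which adds this atom to the store;
\item \emph{take} $p(\bar x)$, which removes some atom that dominates $p(\bar x)$;
\item \emph{test} $p(\bar x)$, which requires such an atom and leaves it in place.
\end{itemize}
Represent the control state by a nullary atom and each register by a monadic atom of
mode $=$. Each instruction is then a rule, and the only bad pattern is the accepting
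state. The specification is well-moded because domination is transitive. It is unsafe
exactly when the controller has an accepting run.

\subsection{Expressive Power of Modes}
Call a set $\Pi$ of profiles \emph{admissible} if it contains the nullary profile and
the unary profile of mode $=$. A \emph{$\Pi$-specification} is a well-moded
specification with all its profiles in $\Pi$.

\begin{theorem}\label{thm:undec}
If an admissible set $\Pi$ contains a profile that is not capped and a profile that is
not floored, then safety of $\Pi$-specifications is undecidable.
\end{theorem}
\begin{proof}
Call a position \emph{high} if its mode is $+$ or $=$, and \emph{low} if its mode is
$-$ or $=$. Let $i\neq j$ be positions of a predicate with $j\not\preceq i$, and let
$u<v$. Some linear extension of $\preceq$ puts $i$ before $j$, so there is a
well-formed atom with $u$ at $i$ and $v$ at $j$. A controller \emph{records} $(u,v)$ by
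putting such an atom, and \emph{queries} $(u,v)$ by testing one. A query for a recorded
pair can succeed. If a query for $(u,v)$ succeeds, then some recorded pair $(u',v')$
has $u'\geq u$ if $i$ is high and $u'\leq u$ if $i$ is low, and likewise for $v$ and $j$.

The controller first guesses a chain $c_0<\cdots<c_m$ of arbitrary length and marks
its elements with a monadic predicate of mode $=$. We show that it can later verify
that two marked values $a<b$ are consecutive.

\paragraph{Case 1}
Suppose some profile has distinct positions $i$ and $j$, with $i$ low, $j$ high and
$j\not\preceq i$. Record all pairs $(c_k,c_{k+1})$. A successful query for $(a,b)$
gives $c_k\leq a<b\leq c_{k+1}$ for some $k$. So the query can succeed exactly when $a$
and $b$ are consecutive.

\paragraph{Case 2}
Otherwise, every profile with at most one low position is capped, and every profile
with at most one high position is floored. We therefore have a predicate $Q$ with two
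low positions and a different predicate $P$ with two high positions. By antisymmetry,
each of these pairs can be named $i,j$ so that $j\not\preceq i$. Guess nested intervals
$c_0<\cdots<c_m<d_m<\cdots<d_0$. For $k<m$ record $(c_k,d_k)$ in $Q$ and
$(c_{k+1},d_k)$ in $P$.

To verify a marked pair $a<b$, guess $d$, query $(a,d)$ in $Q$, and query $(b,d)$ in
$P$. Consecutive pairs can pass. Conversely, success gives $k,l$ with $c_k\leq a$,
$b\leq c_{l+1}$ and $d_k\leq d\leq d_l$. Hence $l\leq k$ and $c_k\leq a<b\leq c_{k+1}$.

\smallskip
In both cases a register containing $c_k$ represents a counter with value $k$.
Increments and decrements guess and verify a neighbor, and a zero test compares with a
register holding $c_0$. Thus a controller can simulate a given two-counter machine so
as to have an accepting run exactly when the machine halts.
\end{proof}

\section{From Configurations to Trees}\label{sec:trees}
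\subsection{Preliminaries on Ordinal Terms and Trees}\label{sec:prelim}
Fix $r\geq1$. An \emph{item} over a linear order $D$ is a tuple $(c,d_1,\ldots,d_r)$
with a positive integer $c$, its \emph{color}, and \emph{entries} $d_j\in D$. Items
are ordered lexicographically. A \emph{head} is a finite multiset of items. For heads,
$Y<X$ means that the greatest item whose multiplicities in $X$ and $Y$ differ occurs
more often in $X$. Equivalently,
\begin{equation}\label{eq:mul}
\text{for some $e\in X$, $Y$ is a submultiset of $X-e$ plus some items smaller than $e$.}
\end{equation}
If $D$ is well-ordered, so are the heads over $D$.

We use a variant of the collapsing function of \cite{RW93}. By recursion on the heads
$X$ over $\omega_1$, let $C(X)$ be the set of ordinals $0<\xi<\omega_1$ such that
\begin{itemize}
\item $\xi$ exceeds all entries of $X$, and
\item for every $Y<X$ with entries below $\xi$, the set $C(Y)$ meets every open
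interval $(\eta,\xi)$ with $\eta<\xi$.
\end{itemize}
Each $C(X)$ is unbounded in $\omega_1$, by induction on $X$. Indeed, start with any
$\xi_0$ above the entries of $X$. Choose $\xi_{k+1}>\xi_k$ so that
$(\xi_k,\xi_{k+1})$ meets $C(Y)$ for each of the countably many $Y<X$ with entries
below $\xi_k$. Then $\sup_k\xi_k\in C(X)$. Put $\vartheta(X)=\min C(X)$.

\begin{lemma}\label{lem:theta}
The entries of $X$ are smaller than $\vartheta(X)$. If $Y<X$ and the entries of $Y$ are
smaller than $\vartheta(X)$, then $\vartheta(Y)<\vartheta(X)$. The map $\vartheta$ is
injective.
\end{lemma}
\begin{proof}
The first two claims follow from $\vartheta(X)\in C(X)$. Together they exclude
$\vartheta(Y)=\vartheta(X)$ for $Y<X$.
\end{proof}

The \emph{terms} form the least set of ordinals that contains $\vartheta(X)$ whenever
it contains the entries of $X$. The least term is $o=\vartheta(\emptyset)$. By
Lemma~\ref{lem:theta}, each term has a unique finite expression, and terms can be
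compared by recursion on these expressions. The \emph{size} $|\vartheta(X)|$ is one
plus the sum of the sizes of the entries of $X$, counted with multiplicity. Let
$\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$.

\begin{definition}
$L_r(n)$ is the greatest length of a sequence of terms $t_0>t_1>\cdots$ that use only
the colors $1,\ldots,n$ and satisfy $|t_i|\leq\exp_i(n)$. The class $\mathbf{L}_r$
consists of the problems decidable in time $f(L_r(f(n)))$ for some elementary
function $f$.
\end{definition}
The number $L_r(n)$ is finite by K\"onig's lemma, and it is nondecreasing in $n$. The
terms $\vartheta(\{(c,o,\ldots,o)\})$ show that $L_r(n)\geq n$ for $n>r$.

A \emph{tree} over a finite set $P$ of labels is, inductively, a finite multiset of
\emph{branches} $(p,t_1,\ldots,t_r)$, where $p\in P$ and the entries $t_j$ are trees.
We write $s\emb t$ if one of the following holds:
\begin{enumerate}
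\item[(E1)] $s\emb t'$ for some entry $t'$ of a branch of $t$;
\item[(E2)] some injection sends each branch $(p,s_1,\ldots,s_r)$ of $s$ to a branch
$(p,t_1,\ldots,t_r)$ of $t$ that \emph{covers} it, meaning that $s_j\emb t_j$ for all $j$.
\end{enumerate}
The empty tree has height $0$. The \emph{norm} $\|t\|$ is the maximum of the height of
$t$ and the numbers of branches of $t$ and of its subtrees. A sequence of trees is
\emph{bad} if there are no $i<j$ with $t_i\emb t_j$.

\begin{lemma}\label{lem:length}
Let $r\geq2$. Every bad sequence of trees over $P$ is finite. If $1\leq|P|\leq n$ and
$\|t_i\|\leq n(i+1)$ for all $i\geq0$, then its length is at most $L_r(c_rn^2)$, where
$c_r=162(r+1)^3$.
\end{lemma}
The first statement is a known extension of Kruskal's theorem \cite{VRW15,VRW17}. We
prove both statements in Appendix~\ref{app:length}.

\subsection{Translation of Capped Configurations}
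For well-formed configurations, let $M\sqsubseteq N$ mean that $h(M)\dom N$ for some
increasing bijection $h$ of $\Rat$. Fix finitely many capped predicates of rank at most
$r$, where $r\geq2$.

Let $v_1<\cdots<v_m$ be the values that occur in a well-formed configuration $M$. An
atom has \emph{level} $i$ if its key is $v_i$, and level $m+1$ if it has no key. We
define trees $t_0,\ldots,t_{m+1}$. The tree $t_0$ is empty. For $i\geq1$, the tree
$t_i$ has the following branches.
\begin{itemize}
\item It has one branch $(\id{prev},t_{i-1},\emptyset,\ldots,\emptyset)$.
\item It has one branch for each atom of level $i$. The label is $(p,E)$, where $p$ is
the predicate and $E$ is the set of bounds whose value equals the key. If the $j$th
bound is not in $E$, its value is some $v_l$ with $l<i$, and the $j$th entry is $t_l$.
All other entries are empty.
\end{itemize}
Put $\tree(M)=t_{m+1}$. Its norm is at most $(r+1)|M|+1$.

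\begin{theorem}\label{thm:wqo}
If $\tree(M)\emb\tree(M')$, then $M\sqsubseteq M'$. Hence $\sqsubseteq$ is a
well-quasi-order on the well-formed configurations over finitely many capped
predicates.
\end{theorem}
\begin{proof}
Use primes for the values and trees of $M'$. For $i\geq1$, let $f(i)$ be the least $k$
with $t_i\emb t'_k$, if there is one. By assumption $f(m+1)$ is defined.

Suppose $f(i)$ is defined. Then $f(i)\geq1$, since $t_i$ is nonempty. Every entry of
$t'_{f(i)}$ is some $t'_k$ with $k<f(i)$. By minimality, $t_i\emb t'_{f(i)}$ therefore
holds by (E2). The branches labeled $\id{prev}$ give $t_{i-1}\emb t'_{f(i)-1}$. So if
$i>1$, then $f(i-1)$ is defined and smaller than $f(i)$.

It follows that $f$ is defined and strictly increasing on $1,\ldots,m+1$. In particular
$f(i)\leq m'$ for $i\leq m$. Extend $v_i\mapsto v'_{f(i)}$ to an increasing bijection
$h$ of $\Rat$.

The injection in (E2) sends each atom of level $i$ in $M$ to an atom of level $f(i)$ in
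$M'$ with the same predicate and the same set $E$. Keys, and bounds in $E$, thus
correspond exactly under $h$. Any other bound $v_l$ is matched with a bound $v'_k$ such
that $t_l\emb t'_k$. Then $f(l)\leq k$, that is, $h(v_l)\leq v'_k$. Different levels go
to different levels, so these injections combine to give $h(M)\dom M'$. The last claim
follows from Lemma~\ref{lem:length}.
\end{proof}

\section{Verification of Capped Specifications}\label{sec:verification}
\paragraph{Symbolic Backward Reachability}
We recall the procedure SBR of \cite[Section~4 and Appendix~A]{Del06}. Its operator
$\id{SPre}$ matches part of a constrained configuration with part of the right side of
a rule, replaces the matched part by the left side, and eliminates the variables that
no longer occur. For every finite set $I$ of constrained configurations,
$\den{\id{SPre}(I)}$ is the set of one-step predecessors of $\den{I}$. The procedure
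computes $I_0=S$ and $I_{i+1}=I_i\cup\id{SPre}(I_i)$. It stops when every member of
$I_{i+1}$ entails a member of $I_i$, and then checks whether $\id{init}\in\den{I_i}$.

We fix two details. First, every constraint is split into \emph{complete} constraints,
each of which determines the order type of the variables, and duplicates up to renaming
are dropped. Second, $H:\varphi$ \emph{entails} $H':\varphi'$ if the atoms of $H'$ can
be matched injectively with atoms of $H$ so that $\varphi$ implies $\varphi'$. Neither
operation refers to modes.

\begin{theorem}\label{thm:sbr}
SBR with complete constraints terminates on every capped specification and decides its
safety. For fixed $r\geq2$, it makes at most $L_r(O(n^2))+1$ iterations on capped
specifications of rank $r$ and size $n$, and their safety problem is in $\mathbf{L}_r$.
\end{theorem}
\begin{proof}
Let the specification have rank $r\geq2$. The set $U_i=\den{I_i}$ consists of the
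configurations that reach $\den{S}$ in at most $i$ steps. It is closed under adding
atoms and under increasing bijections of $\Rat$.

If $M$ and $N$ are well-formed, $M\in U_i$ and $M\dom N$, then $N\in U_i$. For $i=0$
this is condition (iii) of Definition~\ref{def:moded}. For the induction step,
conditions (i) and (ii) match a step from $M$ to $M^+$ with a step from $N$ to a
well-formed $N^+$ such that $M^+\dom N^+$. The same closure property then holds with
$\sqsubseteq$ in place of $\dom$.

As long as $U_{i+1}\neq U_i$, choose $M_i\in U_{i+1}\setminus U_i$ minimal under
inclusion, and a run of at most $i+1$ steps from $M_i$ to $\den{S}$. By minimality,
every atom of $M_i$ is consumed in this run or belongs to the final instance of a bad
pattern. So $M_i$ is well-formed and has at most $n(i+2)$ atoms. For $i<j$ we have
$M_i\in U_j$ and $M_j\notin U_j$, and hence $M_i\not\sqsubseteq M_j$.

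By Theorem~\ref{thm:wqo}, the trees $\tree(M_i)$ form a bad sequence. They use at most
$2^rn+1$ labels, and their norms are at most $(2(r+1)n+1)(i+1)$. By
Lemma~\ref{lem:length}, $U_{i+1}=U_i$ for some $i\leq L_r(O(n^2))$.

For this $i$, take any member $H:\varphi$ of $I_{i+1}$ and an instance of it. The
instance includes an instance of some $H':\varphi'$ in $I_i$. This matches the atoms of
$H'$ with atoms of $H$ so that one solution of $\varphi$ satisfies $\varphi'$. Since
$\varphi$ is complete, all its solutions do. The stopping test therefore succeeds.

Finally, the members of $I_i$ have at most $n(i+1)$ atoms. Their number and the cost of
iteration $i$ are thus elementary in $n+i$.
\end{proof}

Theorems~\ref{thm:undec} and~\ref{thm:sbr} and the symmetry $x\mapsto-x$ give the
classification.

\begin{corollary}\label{cor:dichotomy}
Let $\Pi$ be an admissible set of profiles. There is an algorithm that decides safety
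of all $\Pi$-specifications if and only if all profiles in $\Pi$ are capped or all are
floored.
\end{corollary}

\subsection{A Decidable Class of Programs with Several Local Variables}
In TDL, finite-state threads synchronize by rendez-vous, pass values, and create new
threads. Their variables hold names, which can be generated fresh, copied, compared by
$=$ and $\neq$, and used as channels. We add two kinds of variables with rational
values, \emph{stamps} and \emph{limits}.

\begin{definition}
A \emph{stamped TDL program} is subject to the following rules.
\begin{itemize}
\item Each thread has one \emph{principal variable}, which is a name or a stamp. All
its other variables are limits. Messages may carry all three kinds of value, and the
kinds must agree in a rendez-vous.
\item Names are used as in TDL. Stamps may be compared with each other by $<$ and $=$.
A stamp may be assigned any value that satisfies a constraint relating it to the stamps
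in scope.
\item A limit $\ell$ occurs in guards only in conjuncts $t<\ell$ or $t\leq\ell$, where
$t$ is a stamp. A limit is assigned expressions built from stamps and limits by $\min$
and $\max$.
\item When a thread whose principal variable is a stamp $t$ is created or moves, each
of its limits $\ell$ is then replaced by $\min(\ell,t)$.
\end{itemize}
Initially there is a given finite set of threads, with all names undefined and all
stamps and limits equal to one common value. A \emph{bad pattern} lists finitely many
threads, their control locations, and a guard of the above form on their variables.
\end{definition}
This class contains monadic TDL. It also allows a thread to hold its identity and
several leases with expiry dates, or a timestamp and several earlier snapshots.

\begin{corollary}\label{cor:tdl}
Safety of stamped TDL programs with respect to finitely many bad patterns is decidable.
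\end{corollary}
\begin{proof}
Use the translation of \cite[Section~3.2]{Del06}. Each thread becomes an atom, each
move or matching pair of communications becomes a rule, and a monadic atom records a
value above all names used so far. Keep the value $z$ of the undefined name in a
monadic atom. Names are represented in $[z,\infty)$. Represent stamps and limits in
$(-\infty,z)$, which is isomorphic to $\Rat$, by requiring every chosen stamp to be
smaller than $z$.

Make the principal variable the key and the limits the bounds. Require well-formedness
on the left sides of rules and in bad patterns. On right sides, replace each bound by
its minimum with the key. For stamp keys this is the semantics of the program. For name
keys it has no effect on reachable configurations. Raising bounds on a left side
preserves the guard and can only raise the bounds on the right side, and it also
preserves bad patterns. The specification is therefore capped, and
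Theorem~\ref{thm:sbr} applies.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
Fix $r\geq1$ and $n>r$. In this section items have colors $1,\ldots,n+1$.

\subsection{A Game on Diagrams}
A \emph{diagram} is a finite linear order of \emph{nodes} in which each node $a$ has a
head $X_a$ over the nodes below $a$. The least node necessarily has the empty head. We
compare diagrams in two ways. In both, $h$ is a strictly increasing map from the nodes
of $A$ to those of $B$.
\begin{itemize}
\item $A\sqsubseteq B$ if, for some $h$ and all $a$, an injection sends each item
$(c,\bar d)$ of $X_a$ to an item $(c,\bar d')$ of $X_{h(a)}$ with $h(d_j)\leq d'_j$ for
all $j$.
\item $A\lesssim B$ if, for some $h$ and all $a$, we have $h(X_a)\leq X_{h(a)}$ in the
order on heads.
\end{itemize}
Both relations are transitive, and $A\sqsubseteq B$ implies $A\lesssim B$.

There are two moves. An \emph{insertion} adds a node $b$ immediately below some node
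$a$, with a head $X_b<X_a$. Its \emph{width} is the number of items in $X_b$. A
\emph{pop} deletes the greatest node of a nonempty diagram $A$, giving $\pop(A)$.

\begin{lemma}\label{lem:term}
No sequence of insertions and pops contains infinitely many pops.
\end{lemma}
\begin{proof}
Since the sets $C(X)$ are unbounded, the first diagram has a strictly increasing map
$\rho$ into $\omega_1$ with $\rho(a)\in C(\rho(X_a))$ for all $a$. When $b$ is inserted
below $a$, the head $\rho(X_b)$ is smaller than $\rho(X_a)$ and has entries below
$\rho(a)$. So $C(\rho(X_b))$ is cofinal in $\rho(a)$, and $\rho$ extends to $b$.
Insertions preserve the value of the greatest node, and pops decrease it.
\end{proof}

A finite set of terms closed under subterms is a diagram, in which $\vartheta(X)$ has
head $X$. Let $t_*=\vartheta(\{(n+1,o,\ldots,o)\})$, and let $D$ be the diagram
$\{o,t_*\}$. A \emph{play} starts from $D$ and proceeds in rounds $i=0,1,\ldots$. Round
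$i$ consists of at most $\exp_i(n)$ insertions, each of width at most $\exp_i(n)$,
followed by one pop. Before any move, the diagram may be replaced by a
$\sqsubseteq$-smaller one.

\begin{lemma}\label{lem:long}
There is a play with $L_r(n)$ rounds.
\end{lemma}
\begin{proof}
Take a longest sequence $t_0>t_1>\cdots$ in the definition of $L_r(n)$, and put
$t_{-1}=t_*$. By Lemma~\ref{lem:theta} and induction, $t_*$ exceeds every term with
colors at most $n$. In round $i$, first restrict the diagram to the subterms of
$t_{i-1}$. Then add the missing subterms of $t_i$ in increasing order, and pop
$t_{i-1}$.

Each addition is an insertion. Let $u=\vartheta(Y)$ be the term added, and let
$a=\vartheta(X)$ be the least term present above it. The entries of $X$ are present and
smaller than $a$, so they are smaller than $u$. If $X<Y$, Lemma~\ref{lem:theta} would
give $a<u$. Hence $Y<X$. The number and the widths of the insertions are at most
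$|t_i|\leq\exp_i(n)$.
\end{proof}

Next we define one operation that dominates all insertions of a given width. An
\emph{$N$-expansion} $A^+$ of $A$ has a new node $a^-$ immediately below each node $a$
of $A$ with nonempty head, and
\[
X_{a^-}=X_a-e+w\cdot e'.
\]
Here $e$ is a least item of $X_a$, the multiplicity $w\geq N$ may depend on $a$, and
$e'$ is the greatest item smaller than $e$ over the nodes of $A^+$ below $a^-$. If
there is no such item, the last summand is omitted. An expansion can be carried out by
insertions, from the bottom up.

We need $e'$ explicitly. Let $e=(c,d_1,\ldots,d_r)$, and let $z$ be the node just below
$a^-$. If $j$ is the last index such that $d_j$ is not the least node, then
\begin{equation}\label{eq:pred}
e'=(c,d_1,\ldots,d_{j-1},\mathrm{pred}(d_j),z,\ldots,z),
\end{equation}
where $\mathrm{pred}$ is the predecessor in $A^+$. If there is no such $j$, then
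$e'=(c-1,z,\ldots,z)$ for $c>1$, and $e'$ does not exist for $c=1$.

\begin{lemma}\label{lem:dominate}
Let $A\lesssim B$. If $A$ is nonempty, then $\pop(A)\lesssim\pop(B)$. If $A'$ results
from $A$ by an insertion of width at most $N$, then $A'\lesssim B^+$ for every
$N$-expansion $B^+$ of $B$.
\end{lemma}
\begin{proof}
Let $h$ witness $A\lesssim B$. Its restriction proves the first claim. For the second,
let $b$ be inserted below $a$, and put $x=h(a)$ and $Z=h(X_b)$. Then
$Z<h(X_a)\leq X_x$, so $x^-$ exists. Extending $h$ by $b\mapsto x^-$ keeps it strictly
increasing. It remains to show $Z\leq X_{x^-}$.

Let $e$ be a least item of $X_x$, and let $g$ be the greatest item on which $Z$ and
$X_x$ differ. Then $g\in X_x$, so $g\geq e$. The head $X_{x^-}$ agrees with $X_x-e$ on
all items $\geq e$. So if $g>e$, or if $g=e$ and $Z$ has fewer copies of $e$ than
$X_x-e$, then $Z<X_{x^-}$. In the remaining case $Z$ is $X_x-e$ plus at most $N$ items
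smaller than $e$. Their entries lie below $x^-$, so each of them is at most $e'$. Again
$Z\leq X_{x^-}$.
\end{proof}

\subsection{Implementation by Controllers}
\paragraph{Counters}
A counter is a register $x$ together with the atoms $\id{cnt}(x)$ of a monadic
predicate reserved for it. Increment puts such an atom, and decrement takes one. A
reset increases $x$, which makes the old atoms inaccessible.

Such counters \emph{weakly} compute copies, minima, $2^N$ and $\lfloor\log_2N\rfloor$:
no result exceeds the correct value, and some run attains it. Copies and minima use
transfer loops through scratch counters, which are reset afterwards. For $2^N$, start
from $1$ and weakly double once for each decrement of $N$. For the logarithm, count
weak halvings of $N$ and finish with a decrement of $N$. All assignments to counters
below are weak in this sense.

\paragraph{Passes}
The current diagram is kept in an interval $(\id{lo},\id{hi})$ given by two registers.
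It consists of the atoms $\id{node}(a)$ and $\id{item}_c(d_1,\ldots,d_r;a)$ with $a$ in
this interval. We also use two predicates $\id{map}$ and $\id{pre}$ of rank one. All
other atoms left by earlier passes have keys above $\id{hi}$, apart from the monadic
marks described next, which lie above $\id{lo}$.

A \emph{pass} chooses $\id{lo}'<\id{lo}$ and lists new nodes in $(\id{lo}',\id{lo})$ in
increasing order. It declares each of them \emph{stored}, \emph{checked}, or both, and
marks it accordingly by monadic atoms. The mark of a stored node is $\id{node}$. By
testing marks in $(\id{lo}',\id{lo})$, the pass can pick earlier nodes of either kind.
It has the following operations.
\begin{itemize}
\item \emph{Storing an item} at a stored node $a$: pick stored nodes $d_j<a$ and put
$\id{item}_c(\bar d;a)$.
\item \emph{Checking a node} $a$: choose $h(a)\in(\id{lo},\id{hi})$, test
$\id{node}(h(a))$, and put $\id{map}(a;h(a))$. If $a_0$ is the preceding checked node,
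require $h(a)>h(a_0)$ and put $\id{pre}(a;h(a_0))$.
\item \emph{Checking an item} at a checked node $a$, while $a$ and $h(a)$ are in
registers. Each entry is given as a checked node $d<a$, or as the predecessor among
checked nodes of such a $d$, which must then not be the first one. For the $j$th entry
choose $z_j\in(\id{lo},\id{hi})$ and test $\id{map}(d;z_j)$ or $\id{pre}(d;z_j)$,
respectively. Then take $\id{item}_c(\bar z;h(a))$.
\end{itemize}
The pass ends by replacing $(\id{lo},\id{hi})$ with $(\id{lo}',\id{lo})$.

\begin{lemma}\label{lem:pass}
Let a pass start from the diagram $B$. When it ends, the stored nodes and items form
the current diagram, and the checked ones form a diagram $A\sqsubseteq B$. Conversely,
if the nodes and items to be checked form a diagram $A\sqsubseteq B$, then all checks
can succeed.
\end{lemma}
\begin{proof}
The new interval is initially unused, which gives the claim about stored nodes and
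items. The $\id{map}$ and $\id{pre}$ atoms with key in $(\id{lo},\id{hi})$ all come
from this pass, and $h$ is strictly increasing. A successful test of $\id{map}(d;z)$
finds an atom $\id{map}(d';z)$ with $d'\geq d$, so $z=h(d')\geq h(d)$. In the same way,
a successful test of $\id{pre}(d;z)$ gives $z\geq h(\mathrm{pred}(d))$. Each checked
item thus consumes its own item of $X_{h(a)}$, with the same color and with entries at
least the $h$-images of its entries. Hence $A\sqsubseteq B$. For the converse, follow a
witness $h$, let $z_j$ be the image of the $j$th entry, and take the item given by the
injection.
\end{proof}

We use four passes. In each description $B$ is the old diagram and $N$ is a counter. By
Lemma~\ref{lem:pass}, the possible results are exactly the ones stated.

\paragraph{Insert}
This pass produces the result of an insertion of width at most $N$ into some
$A\sqsubseteq B$. It stores and checks all of $A$. Just before one node $a$, it lists a
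node $b$ that is only stored. It keeps the first item $e$ of $a$ in registers, and may
store any of the other items of $a$ at $b$ as well. It may also store at $b$ items
smaller than $e$. Each item stored at $b$ decrements a copy of $N$. By \eqref{eq:mul},
this yields exactly the required heads.

\paragraph{Pop}
This pass produces $\pop(A)$ for some nonempty $A\sqsubseteq B$. It checks all of $A$
and stores everything except the last node and its items.

\paragraph{Push}
This pass produces some nonempty $A$ with $\pop(A)\sqsubseteq B$. It stores all of $A$
and checks everything except the last node and its items.

\paragraph{Contract}
This pass produces a diagram $A$ and a counter value $N'\leq N$ such that some
$N'$-expansion of $A$ satisfies $A^+\sqsubseteq B$. It stores $A$ and checks $A^+$. A
node with empty head is just stored and checked. For any other node $a$, the pass lists
$a^-$ and then $a$, checks both, and stores only $a$. It stores and checks a first item
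$e$ at $a$, and keeps $e$ in registers. Every further item of $a$ must be at least $e$,
and is stored at $a$ and checked at both $a$ and $a^-$. Finally, if $e'$ exists, the
pass checks $e'$ at $a^-$ some number $w$ of times and sets $N:=\min(N,w)$. It can
name $e'$ by \eqref{eq:pred} and the sentence after it, since it keeps the least node
and the node just below $a^-$ in registers.

\subsection{The Reduction}
\begin{theorem}\label{thm:lower}
For every fixed $r\geq1$, safety of capped specifications of rank $r$ is
$\mathbf{L}_r$-hard under elementary many-one reductions.
\end{theorem}
\begin{proof}
The class $\mathbf{L}_r$ is closed under complement, so it suffices to reduce to
acceptance by a controller. Fix a problem in $\mathbf{L}_r$. The standard simulation of
Turing machines by two-counter machines has elementary overhead. So there is a constant
$c$ for which we can compute from each input, in elementary time, a number
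$n>\max(r,c)$ and a two-counter machine $\mathcal{M}$ with the following properties.
Started with zero counters, $\mathcal{M}$ halts exactly on positive inputs. If it
halts, the sum of its counters never exceeds $\exp_c(L)$, where $L=L_r(n)$. Since
$L\geq n>c$, we have
\begin{equation}\label{eq:budget}
\exp_L(n)=\exp_c(\exp_{L-c}(n))\geq\exp_c(L-c+n)\geq\exp_c(L).
\end{equation}
The controller has three phases. The number of iterations of each loop is chosen
nondeterministically.

\paragraph{Forward Phase}
Store the diagram $D$ and set $N:=n$. Then repeat the following round. Copy $N$ to $I$,
run \emph{Insert} some number of times while decrementing $I$ each time, run
\emph{Pop}, and set $N:=2^N$. This phase can carry out every play, and it carries out
only plays. After $\ell$ rounds $N\leq\exp_\ell(n)$, with equality if the counter
operations were exact. The final value $K$ of $N$ is the \emph{budget}.

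\paragraph{Simulation Phase}
Simulate $\mathcal{M}$ repeatedly, and count the halting simulations in $R$. An
increment of a counter of $\mathcal{M}$ takes a unit from the budget counter, and a
decrement returns one. The zero branch of a test resets the tested counter. After each
halting simulation, move any number of units from the two counters back to the budget,
and reset both.

The sum of the budget counter and the two counters never increases. It decreases
whenever a zero branch is taken wrongly. So at most $K$ simulations are incorrect, and
$R>K$ implies that $\mathcal{M}$ halts.

\paragraph{Backward Phase}
Make the diagram empty by a pass that lists nothing. Decrement $R$ and move the rest to
$N$. Then repeat the following round. Set $N:=\lfloor\log_2N\rfloor$, run \emph{Push},
run \emph{Contract} some number $k$ of times, and set $N:=\min(N,k)$. To finish, check
by a pass that $D$ is $\sqsubseteq$-below the current diagram, decrement $N$ a total of
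$n$ times, and accept.

\paragraph{Soundness}
Consider an accepting run with $\ell$ forward and $m$ backward rounds. Number the
backward rounds $m-1,\ldots,0$ in order of execution. Let $B_i$ and $N_i$ be the
diagram and the value of $N$ after backward round $i$. Let $B_m$, which is empty, and
$N_m$ be those at the start of the phase. We have $N_0\geq n$ and
$N_{i+1}\geq2^{N_i}$, so $N_i\geq\exp_i(n)$.

Let $A_i$ be the diagram after $i$ forward rounds. We claim that $A_i\lesssim B_i$ for
$i\leq\min(\ell,m)$. For $i=0$ this follows from the final check. Suppose it holds for
some $i<\min(\ell,m)$. Backward round $i$ produces diagrams $E_0,\ldots,E_k=B_i$, where
$k\geq N_i$, $\pop(E_0)\sqsubseteq B_{i+1}$, and each $E_j$ with $j\geq1$ has an
$N_i$-expansion $E_j^+\sqsubseteq E_{j-1}$. In particular $E_j\lesssim E_{j-1}$.
Forward round $i$ makes $q\leq N_i$ insertions of width at most $N_i$. By
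Lemma~\ref{lem:dominate}, applied $q$ times, the diagram before its pop is
$\lesssim E_{k-q}\lesssim E_0$. Hence $A_{i+1}\lesssim\pop(E_0)\lesssim B_{i+1}$, which
proves the claim.

If $\ell>m$, then $A_m$ would be empty and no further move would be possible. So
$\ell\leq m$. The number of halting simulations is therefore greater than
\[
N_m\geq\exp_m(n)\geq\exp_\ell(n)\geq K,
\]
and $\mathcal{M}$ halts.

\paragraph{Completeness}
Suppose $\mathcal{M}$ halts. By Lemma~\ref{lem:long} and \eqref{eq:budget}, the forward
phase can produce a budget that suffices for a correct simulation. This simulation can
be repeated any number of times.

Put $B_0=D$. While $B_i$ is nonempty, obtain $B_{i+1}$ from it by $\exp_i(n)$
successive $\exp_i(n)$-expansions and one pop. By Lemma~\ref{lem:term}, some $B_m$ is
empty. Run $\exp_m(n)+1$ simulations. With exact counter operations, the backward phase
can then retrace $B_m,\ldots,B_0$ and accept.

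All predicates used are capped and have rank at most $r$. The specification is
computable in time polynomial in $n$ and the size of $\mathcal{M}$.
\end{proof}

Recall that $\TREE(n)$ is the greatest length of a sequence $T_1,T_2,\ldots$ of finite
rooted trees with labels in $\{1,\ldots,n\}$, such that $T_i$ has at most $i$ nodes and
no tree has a label- and infimum-preserving embedding into a later one.

\begin{corollary}\label{cor:complete}
For every fixed $r\geq2$, safety of capped specifications of rank $r$ is
$\mathbf{L}_r$-complete under elementary reductions. Every problem decidable in time
$\TREE(f(n))$, with $f$ elementary, reduces in elementary time to safety of capped
specifications with at most ternary predicates.
\end{corollary}
\begin{proof}
The first claim combines Theorems~\ref{thm:sbr} and~\ref{thm:lower}. For the second,
let $T$ have root label $c$ and immediate subtrees $T^1,\ldots,T^k$. Encode it as the
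tree $\widehat T$ with the branches $(c,\emptyset,\emptyset)$ and
$(0,\widehat{T^j},\emptyset)$ for $1\leq j\leq k$. Then $\|\widehat T\|$ is at most the
number of nodes of $T$. By induction, $\widehat S\emb\widehat T$ implies that $S$
embeds into $T$: clause (E1) descends into a subtree, and clause (E2) matches the roots
and sends distinct subtrees into distinct subtrees. Lemma~\ref{lem:length} now gives
$\TREE(n)\leq L_2(c_2(n+1)^2)$, so the problem is in $\mathbf{L}_2$. For $r=2$, the
proof of Theorem~\ref{thm:lower} uses predicates of arity at most three.
\end{proof}

\section{Conclusions and Related Work}\label{sec:conclusions}
Arity alone does not determine whether safety is decidable in \MSR. Backward
reachability terminates with any number of monotone arguments, as long as an atom has
at most one other argument and none of them exceeds it. Up to reversing the order, this
is the only maximal decidable extension of the monadic fragment that profiles can
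describe. The complexity is determined for every rank $r\geq2$. For rank one we have
proved only $\mathbf{L}_1$-hardness and membership in $\mathbf{L}_2$. Profiles also do
not explain why the analysis terminates on the challenge-response protocol of
\cite{Del06}, whose bad patterns compare two names of a thread exactly.

\paragraph{Related Work}
The closest results are the decidability of the monadic fragment \cite{Del06}, its
extension to gap-order constraints by Abdulla and Delzanno \cite{AD06}, and the
corresponding results on data nets \cite{LNORW08,ADV11,HSS12}. In all these models a
token carries one value. A recent decidability result for parameterized register
machines with one local register also goes through data nets \cite{AANKS26}. Lasota
\cite{Las16} studies the boundary obtained by varying the data domain, with guards
closed under negation. We fix the domain and restrict the polarity of guards.

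Depth-bounded processes \cite{Mey08,WZH10} may use several names exactly, but cannot
form long chains of them. Priority channel systems \cite{HaSS14} and nested counter
systems \cite{DT16,BS26} have $\mathbf{F}_{\varepsilon_0}$-complete verification
problems.

Our trees are instances of the generalized trees of Van der Meeren, Rathjen and
Weiermann \cite{VRW15,VRW17}. They prove well-quasi-orderedness and show that multisets
of pairs of subtrees already lead to the big Veblen ordinal. The appendix follows their
method of describing the trees that avoid a given tree, which is also used by Hasegawa
\cite{Has94}. It adds the size bounds and the sharp dependence on $r$ that we need. The
reduction of capped configurations to these trees in Theorem~\ref{thm:wqo} is, to our
knowledge, new.

The diagram game is in the tradition of the hydra game of Kirby and Paris \cite{KP82}.
Resetting a counter by renaming is from \cite{RF11}. Placing a budgeted simulation
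between a forward and a backward weak computation is the scheme of Schnoebelen
\cite{Sch10}, also followed in \cite{HSS12,HaSS14,BS26}. There the backward computation
inverts the forward one exactly. Here it only has to dominate it, because the
simulation is repeated. Restarting a lossy simulation is an idea found in Mayr's
undecidability proofs \cite{May03}.

\appendix
\section{Bad Sequences of Trees}\label{app:length}
We prove Lemma~\ref{lem:length}. Throughout, $r\geq2$.

\paragraph{Types}
A \emph{type} is, inductively, a finite multiset of \emph{productions}. A production is
a finite multiset of \emph{slots}. A slot is either \emph{single} or \emph{multiple},
and has a label $p\in P$ and components $\sigma_1,\ldots,\sigma_r$. Each component is a
previously defined type or the symbol $*$, which refers to the type being defined.

A tree $u$ \emph{has type} $\tau$ if its branches can be assigned to the slots of one
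production of $\tau$ as follows. A single slot receives at most one branch. A branch
$(p,u_1,\ldots,u_r)$ goes to a slot with label $p$ such that each $u_j$ has type
$\sigma_j$, where $*$ is read as $\tau$. Let $\tau_0$ have one production, with a
multiple slot $(p,*,\ldots,*)$ for each $p\in P$. Every tree has type $\tau_0$.

\paragraph{Residuals}
For a tree $t$ of type $\tau$ we define a type $\tau/t$ by recursion on $t$. Fix a
production $\pi$ and an assignment showing that $t$ has type $\tau$. Let $s$ be the
number of branches of $t$. Suppose the branch $\beta=(p,t_1,\ldots,t_r)$ is assigned to
the slot $S$ with components $\bar\sigma$. Let $S_j$ be $S$ with $\sigma_j$ replaced by
$\sigma_j/t_j$, or by $\tau/t_j$ if $\sigma_j=*$. The type $\tau/t$ is obtained from
$\tau$ by deleting $\pi$ and adding, for each branch $\beta$,
\begin{itemize}
\item if $S$ is single, the $r$ productions $\pi-S+S_j$;
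\item if $S$ is multiple, the production $\pi-S+S_1+\cdots+S_r+s\cdot S^\circ$, where
$S^\circ$ is the single version of $S$.
\end{itemize}

\begin{lemma}\label{lem:residual}
If $t$ and $u$ have type $\tau$ and $t\not\emb u$, then $u$ has type $\tau/t$.
\end{lemma}
\begin{proof}
We use induction on $u$, for all $\tau$ and $t$. Fix an assignment for $u$. By (E1),
$t$ embeds into no entry of $u$. So by induction, the entries assigned to components
$*$ have type $\tau/t$. If $u$ uses a production other than $\pi$, we are done.

Suppose $u$ uses $\pi$. Let $s_S$ be the number of branches of $t$ in the slot $S$.
There is a branch $\beta$ of $t$, in some slot $S$, that is covered by fewer than $s_S$
of the branches of $u$ in $S$. Otherwise a greedy choice would give the injection in
(E2).

A branch of $u$ in $S$ that does not cover $\beta$ has $t_j\not\emb u_j$ for some $j$,
and by induction it fits $S_j$. If $S$ is single, then $s_S=1$, so the branch of $u$ in
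$S$, if there is one, is of this kind. If $S$ is multiple, the fewer than $s$ branches
that cover $\beta$ fit the copies of $S^\circ$. In both cases $u$ fits one of the new
productions.
\end{proof}

\paragraph{Ordinals of Types}
We define a term $\ord(\tau)$ by recursion, with $\ord(*)=o$. A slot $S$ has the item
$\iota(S)=(c,\ord(\sigma_1),\ldots,\ord(\sigma_r))$, where $c=1$ if $S$ is single and
$c=2$ if it is multiple. The \emph{degree} of a slot is its number of components $*$.
For a production $\pi$ we form heads $H_0,\ldots,H_{r-1}$.
\begin{itemize}
\item For $0\leq d<r$, the head $H_d$ contains the items of the multiple slots of
degree $d$.
\item In addition, $H_0$ contains the items of all single slots.
\item In addition, $H_1$ contains one \emph{unit} $(1,o,\ldots,o)$ for each occurrence
of $*$ in a single slot.
\end{itemize}
Let $k$ be the number of multiple slots of degree $r$ in $\pi$. Put
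\[
\iota(\pi)=(3+k,\vartheta(H_{r-1}),\ldots,\vartheta(H_0)),\qquad
\ord(\tau)=\vartheta(\{\iota(\pi)\mid\pi\in\tau\}),
\]
where the braces denote a multiset.

\begin{lemma}\label{lem:decrease}
If $t$ has type $\tau$, then $\ord(\tau/t)<\ord(\tau)$.
\end{lemma}
\begin{proof}
We use induction on $t$, for all $\tau$. Let $\pi'$ be a new production, obtained from
$\pi$ by changing the slot $S$, and let $H'_d$ be its heads. By Lemma~\ref{lem:theta},
it suffices to show that the entries of $\iota(\pi')$ are smaller than $\ord(\tau)$ and
that $\iota(\pi')<\iota(\pi)$.

A type $\sigma$ that is a component of a slot of $\pi$ contributes the entry
$\ord(\sigma)$ to some $H_d$, so $\ord(\sigma)<\vartheta(H_d)<\ord(\tau)$. By
induction, the new components $\sigma_j/t_j$ and $\tau/t_j$ also have ordinals below
$\ord(\tau)$. Moreover $o<\ord(\tau)$. Thus all entries of $H'_d$ are below
$\ord(\tau)$. The items of $H'_d$ have colors at most $2$, whereas $\iota(\pi)$ has
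color at least $3$. Lemma~\ref{lem:theta} gives $\vartheta(H'_d)<\ord(\tau)$.

For the lexicographic decrease there are four cases.
\begin{enumerate}
\item $S$ is multiple of degree $r$. Then $k$ decreases.
\item $S$ is multiple of degree $d<r$. Then $k$ and the heads with index above $d$ do
not change; note that no units are created if $d=0$. In $H_d$ the item $\iota(S)$ is
replaced by the items $\iota(S_j)$ with $\sigma_j\neq*$, together with units if $d=1$,
or with copies of $\iota(S^\circ)$ if $d=0$. All these items are smaller than
$\iota(S)$, and their entries are at most the corresponding entries of $\iota(S)$. So
$\vartheta(H'_d)<\vartheta(H_d)$ by Lemma~\ref{lem:theta}.
\item $S$ is single and is replaced by $S_j$, where $\sigma_j=*$. Then $H_1$ loses a
unit, so $\vartheta(H_1)$ decreases, and nothing more significant changes.
\item $S$ is single and is replaced by $S_j$, where $\sigma_j\neq*$. Then the only
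change is that one entry of $H_0$ decreases, and so does $\vartheta(H_0)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
Given a bad sequence $t_0,t_1,\ldots$, put $\tau_{i+1}=\tau_i/t_i$. By
Lemma~\ref{lem:residual} and induction, $t_j$ has type $\tau_i$ for all $j\geq i$, so
this is well defined. By Lemma~\ref{lem:decrease}, the terms $\ord(\tau_i)$ strictly
decrease. Hence the sequence is finite.

Now assume the bounds on $|P|$ and $\|t_i\|$. Residuals never create multiple slots of
degree $r$, so all colors in $\ord(\tau_i)$ are at most $n+3\leq c_rn^2$.

Let the \emph{depth} of a type be its nesting depth, with $\tau_0$ of depth $1$. Let
its \emph{width} be the greatest number of productions in a type, or of slots in a
production, occurring anywhere in it. By induction on $t$, passing from $\tau$ to
$\tau/t$ increases the depth by at most the height of $t$ and the width by at most
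$(r+1)\|t\|$. So the depth and the width of $\tau_i$ are at most
$w_i=(r+1)n(i+1)^2$.

In a type of width at most $w$, the heads of one production have at most $(r+1)w$ items
in total. If the entries of all these items have size at most $z$, where $z\geq1$, then
the ordinal of the type has size at most
\[
1+w\bigl(r+r(r+1)wz\bigr)\leq\bigl((r+1)w\bigr)^2z.
\]
Induction on the depth gives
\[
|\ord(\tau_i)|\leq\bigl((r+1)w_i\bigr)^{2w_i}\leq2^{2(r+1)^3n^2(i+1)^4}.
\]
For $i\geq1$ we have $(i+1)^4\leq81\cdot2^{i-1}$. The exponent is then at most
$2^{i-1}c_rn^2\leq\exp_{i-1}(c_rn^2)$, so $|\ord(\tau_i)|\leq\exp_i(c_rn^2)$. For $i=0$
we have $|\ord(\tau_0)|=r+1\leq c_rn^2$. The terms $\ord(\tau_i)$ therefore form one of
the sequences in the definition of $L_r(c_rn^2)$.
\end{proof}

\end{document}
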